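# TIES, ROUGHNESS AND THE GAUSSIAN LIMITS OF EMPIRICAL DISTRIBUTION FUNCTIONS OF U-STATISTIC STRUCTURE

Claude

*Autonomous unpublished manuscript*

We ask which Gaussian processes occur as limits of U-statistic empirical processes of order $m\ge2$, assuming only that the kernel has a continuous distribution. The quadratic variation of the limit comes entirely from exact ties, and all its possible forms are found. In consequence, $c$ times a Brownian bridge is a limit if and only if $c^2\le m^2/(2m-1)$. The maximum is shown to be a kernel of largest asymptotic integrated variance when $m=2$, but for no larger $m$. The results are applied to give the Bahadur–Kiefer limit law for U-quantiles at almost every level where the distribution function is twice differentiable with positive slope.

*AMS subject classifications.* Primary 60F17, 60G17; secondary 62G30, 05C35.

*Key words and phrases.* Empirical process, U-statistics, quadratic variation, ties, majorization, Brownian bridge, U-quantiles.

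## 1. Introduction

Fix an integer $m\ge2$. Take independent observations $X,X_1,X_2,\ldots$ from a distribution $F$ on a measurable space $S$, and a measurable kernel $h:S^m\to\mathbb R$, which need not be symmetric. Write $H_F$ for the distribution function of $h(X_1,\ldots,X_m)$. Write $H_n$ for the empirical distribution function of the values of $h$ on all ordered $m$-tuples of observations with distinct indices in $\{1,\ldots,n\}$. We assume throughout that $H_F$ is continuous. Silverman (1976, 1983) showed that, whatever the kernel, $n^{1/2}(H_n-H_F)$ converges weakly to a Gaussian process $W^*$.

Our purpose is to find out what $W^*$ can be. Can it be a multiple of the Brownian bridge, and if so which multiple? How rough and how large can its paths be? If only $[n/m]$ disjoint tuples were used, the limit would be $m^{1/2}$ times a bridge. By an inequality of Hoeffding (1948), the covariance of that process dominates the covariance of $W^*$. The resulting bounds are $m$ for the total quadratic variation and $m/6$ for the integrated variance. In Section 2 the first bound is replaced by the exact value $m^2/(2m-1)$. We also find the kernels which attain it, describe every possible quadratic variation, and identify the class of limits up to scale. In Section 3 the second bound is made exact for $m=2$, in a form which allows monotone weights and holds at every sample size. For larger $m$ the best constant is located only within a factor $6/5$.

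Earlier work on local behavior proceeds from hypotheses on the kernel. Frees (1994) and Giné and Mason (2007) studied the smooth case, in which $h$ has a density given any one argument. Arcones (1996) showed that the order of the Bahadur–Kiefer remainder for a U-quantile depends on the order of the local variance, and that both rough and smooth behavior occur. In Section 4 we find that, at almost every level, no hypothesis on the local variance is needed to obtain the limit at Kiefer's rate.

The largest variance at a *single* level is an extremal problem about degree sequences. It was solved for graphs by Ahlswede and Katona (1978), and for hypergraphs in the recent preprint arXiv:2612.24469. In our terms, the extremal kernel is the minimum below the median and the maximum above it. No one kernel is supplied for all levels, so these results do not settle the questions above.

The remainder of this section fixes notation. A *kernel* includes the choice of $S$ and $F$, and $|B|$ denotes Lebesgue measure. The variable $U=H_F\{h(X_1,\ldots,X_m)\}$ is uniform, and $h(X_1,\ldots,X_m)=H_F^{-1}(U)$ almost surely. Hence $H_n=G_n\circ H_F$ and $W^*=W\circ H_F$, where $G_n$ is built from the kernel $H_F\circ h$ and $W$ is the continuous limit of $n^{1/2}\{G_n(t)-t\}$ on $[0,1]$.

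For $x$ in $S$, let $\mu_x$ be the sum, over $1\le i\le m$, of the laws of $U$ when its $i$th argument is fixed at $x$. This measure has mass $m$, and for measurable $f\ge0$,

$$E\int f(X,t)\,\mu_X(dt)=\sum_{i=1}^m Ef(X_i,U).\tag{1}$$

The measure $\Gamma=E(\mu_X\times\mu_X)$ has both marginals equal to $m^2$ times Lebesgue measure. Formula (5) of Silverman (1983) can be written

$$EW(s)W(t)=\operatorname{cov}(\mu_X[0,s],\mu_X[0,t])=\Gamma([0,s]\times[0,t])-m^2st.\tag{2}$$

Define the *tie density* $v$ by

$$\int_Bv(t)\,dt=\Gamma\{(t,t):t\in B\}=E\sum_{t\in B}\mu_X(\{t\})^2 .$$

For symmetric $h$ this quantity is

$$m^2P\{h(X_1,X_2,\ldots,X_m)=h(X_1,X_{m+1},\ldots,X_{2m-1}),\ U\in B\}.$$

In general it is a sum of $m^2$ such probabilities, one for each pair of positions of the shared observation.

## 2. The main result

Set

$$\kappa=m^2/(2m-1),\qquad v_m(t)=mt^{1-1/m}.$$

The function $v_m$ is the tie density of the maximum of $m$ uniform variables, and its integral is $\kappa$.

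**THEOREM A.** *Suppose that $m\ge2$ and that $H_F$ is continuous.*

(i) *As the mesh of a deterministic partition $0=t_0<\cdots<t_k=t$ tends to zero,*

$$\sum_j\{W(t_j)-W(t_{j-1})\}^2\to\int_0^tv(s)\,ds$$

*in mean square. The convergence is almost sure along any sequence of partitions with summable meshes.*

(ii) *A non-negative Borel function $v$ is the tie density of some kernel of order $m$ if and only if, for every Borel set $B\subset[0,1]$,*

$$\int_Bv(t)\,dt\le\kappa\{1-(1-|B|)^{2-1/m}\}.\tag{3}$$

*The kernel may then be chosen symmetric, with any prescribed continuous $H_F$.*

(iii) *The total quadratic variation $\int_0^1v$ attains its upper bound $\kappa$ if and only if there are measurable real functions $r$ and $g$ on $S$, with $r(X)$ continuously distributed, such that almost surely*

$$h(X_1,\ldots,X_m)=g(X_I),\qquad\text{where } r(X_I)=\max_{i\le m}r(X_i).\tag{4}$$

Thus $W$ has non-zero quadratic variation exactly when two tuples sharing one observation can give the same value with positive probability. For continuous real observations, the total quadratic variation is $0$ for the mean of three, $6/5$ for their median, and $9/5$ for their maximum.

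The right side of (3) is $\int_{1-|B|}^1v_m$, so (3) says that $v$ is weakly majorized by $v_m$. Hoeffding's bound $v\le m$ can be approached on small sets, but on average it is too large by a factor of at least $2-1/m$.

The essential point of the proof is that a kernel can produce these ties only by singling out one of its own arguments. The inequality then used, (7) below, is the feasibility condition for reduced form auctions; see Border (1991), and Hart and Reny (2015) for its connection with majorization. For rules which are assumed from the outset to choose an element of a set, a related optimality property of choosing by a fixed ranking was proved by Bavarian et al. (2020). Kernels of the form (4) also appear in bagged nearest neighbor regression (Biau, Cérou and Guyader, 2010).

**PROOF OF THEOREM A.** Part (i) is a second moment calculation in the manner of Baxter (1956). Let $\delta$ be the mesh and put $I_j=(t_{j-1},t_j]$. By (2), the increments have covariances

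$$C_{jl}=\Gamma(I_j\times I_l)-m^2|I_j||I_l|.$$

The union of the squares $I_j\times I_j$ contains the diagonal of $(0,t]^2$ and lies within distance $\delta$ of it. Hence $\sum_jC_{jj}\to\int_0^tv$. The marginals of $\Gamma$ give $|C_{jl}|\le m^2\delta$ and $\sum_{j,l}|C_{jl}|\le2m^2$. Since $W$ is Gaussian, the sum of squared increments has variance

$$2\sum_{j,l}C_{jl}^2\le4m^4\delta .$$

This proves convergence in mean square. The almost sure statement follows from Chebyshev's inequality and the Borel–Cantelli lemma.

For (ii), define the measurable functions

$$a(x,t)=\mu_x(\{t\}),\qquad \pi(x)=\sum_ta(x,t),\qquad D_i=1\{a(X_i,U)>0\}.$$

For each fixed $t$, (1) gives $Ea(X,t)=0$. Given $X_i$, the measure $\mu_{X_i}$ has only countably many atoms. Therefore, almost surely, none of them is an atom of $\mu_{X_j}$ for $j\ne i$. It follows that

$$D_1+\cdots+D_m\le1\quad\text{almost surely.}\tag{5}$$

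Put $Y=\sum_ia(X_i,U)$. Two applications of (1) give, for Borel $B$ and measurable $\phi\ge0$,

$$\int_Bv=E(Y;U\in B),\qquad E\sum_iD_i\phi(X_i)=E\pi(X)\phi(X).\tag{6}$$

If $S_0\subset S$ has probability $\alpha$, then (5) and (6) yield

$$E\{\pi(X);X\in S_0\}\le P(X_i\in S_0\text{ for some }i\le m)=\int_{1-\alpha}^1mu^{m-1}\,du.\tag{7}$$

Taking $S_0=\{\pi>b\}$ shows that

$$E\{\pi(X)-b\}_+\le\int_0^1(mu^{m-1}-b)_+\,du\qquad(b\ge0).$$

For $c\ge0$ we have the identity $y(y-c)_+=c(y-c)_++2\int_c^\infty(y-b)_+\,db$. Also, by (5), $(Y-c)_+\le\sum_iD_i\{\pi(X_i)-c\}_+$. Consequently

$$E(Y-c)_+\le E\pi(X)\{\pi(X)-c\}_+\le\int_0^1mu^{m-1}(mu^{m-1}-c)_+\,du=\int_0^1(v_m-c)_+ ,$$

where the last step is the substitution $t=u^m$. With $c=v_m(1-|B|)$ we obtain

$$\int_Bv\le c|B|+E(Y-c)_+\le\int_{1-|B|}^1v_m,$$

which is (3). The converse is Proposition 1 below.

To prove (iii), let $Q$ be the quantile function of $\pi(X)$. Using (5), (6) and the Schwarz inequality, the last as in Hartley and David (1954), we find

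$$\begin{aligned}\int_0^1v&\le E\pi(X)^2=E\sum_iD_i\pi(X_i)\le E\max_{i\le m}\pi(X_i)\\&=\int_0^1Q(u)\,mu^{m-1}\,du\le\{\kappa E\pi(X)^2\}^{1/2}.\end{aligned}$$

Thus $E\pi(X)^2\le\kappa$. If $\int v=\kappa$, all three inequalities are equalities.

Equality in the third gives $Q(u)=mu^{m-1}$, so $\pi(X)$ is positive and continuously distributed. Equality in the first shows that, almost surely, $\mu_X$ has exactly one atom. Its position $A(X)=\pi(X)^{-2}\int t\,a(X,t)\,\mu_X(dt)$ is measurable. Equality in the second gives $D_I=1$, where $I$ maximizes $\pi(X_i)$. Hence $U=A(X_I)$, and (4) holds with $r=\pi$ and $g=H_F^{-1}\circ A$.

Conversely, suppose that (4) holds. We may take $r(X)$ to be uniform. Then $\mu_X$ almost surely has an atom of mass at least $mr(X)^{m-1}$, so that $\int v\ge\kappa$. □

The construction needed for part (ii) is as follows.

**PROPOSITION 1.** *If $v\ge0$ satisfies* (3), *and $H$ is a continuous distribution function, then $v$ is the tie density of a symmetric kernel of order $m$ with $H_F=H$.*

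**PROOF.** Taking $B=\{v>c\}$ in (3) gives $\int(v-c)_+\le\int(v_m-c)_+$ for every real $c$. We use the following theorem of Strassen (1965): if integrable variables satisfy $E(V-c)_+\le E(V'-c)_+$ for all $c$, then they can be coupled so that $E(V'\mid V)\ge V$.

Let $T$ be uniform, set $V=v(T)$, draw $V'$ from its conditional law given $V$ in such a coupling, and put $T'=v_m^{-1}(V')$. Then $T'$ is uniform and

$$\bar v(t)=E\{v_m(T')\mid T=t\}\ge v(t)\quad\text{for almost all }t.$$

Since $\bar v>0$, we can define $\theta=v/\bar v$, with values in $[0,1]$. Let $\Lambda$ be the distribution function with density proportional to $1-\theta$. If $\theta=1$ almost everywhere, $\Lambda$ will not be needed.

An observation is a vector $X=(R,A,C,\eta)$, constructed as follows. The variable $R$ is uniform. Given $R$, the variable $A$ has the law of $T$ given $T'=R^m$. Given $(R,A)$, the variable $C$ is Bernoulli with mean $\theta(A)$. Finally, $\eta$ is uniform and independent of the rest. With $I$ the index of the largest of $R_1,\ldots,R_m$, set

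$$U=\begin{cases}A_I&\text{if }C_I=1,\\ \Lambda^{-1}\{(\eta_1+\cdots+\eta_m)\bmod1\}&\text{if }C_I=0.\end{cases}$$

Since $R_I^m$ is uniform, $(A_I,R_I^m)$ has the law of $(T,T')$. Hence $U$ has density $\theta+(1-\theta)=1$. Moreover $A$ has no atoms, because $E(mR^{m-1};A=t)=P(A_I=t)=0$.

Given one observation, the sum modulo $1$ is still uniform, as $m\ge2$. Thus the only possible atom of $\mu_X$ is at $A$, and its mass is $mR^{m-1}C$. By (6), the integral over $B$ of the tie density is

$$E(mR_I^{m-1}C_I;A_I\in B)=E\{v_m(T')\theta(T);T\in B\}=\int_B\bar v\theta=\int_Bv .$$

Take $h=H^{-1}(U)$. □

We can now describe the class of limits. Let $\mathcal W_m$ be the set of covariance functions of the processes $W$ arising from kernels of order $m$. Let $\mathcal C$ be the set of functions $\operatorname{cov}\{\Phi(s),\Phi(t)\}$, where $\Phi$ is a random distribution function on $[0,1]$ with $E\Phi(t)=t$.

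**THEOREM B.** *For $m\ge2$,*

$$\kappa\,\mathcal C\subset\mathcal W_m\subset m^2\,\mathcal C,$$

*and neither constant can be improved. In particular, if $W^0$ is a Brownian bridge, then $cW^0$ is the limit for some kernel of order $m$ if and only if $c^2\le m^2/(2m-1)$.*

**PROOF.** The second inclusion is (2), with $\Phi(t)=\mu_X[0,t]/m$. For the first, let $X=(R,\Phi,\eta)$ have independent components, with $R$ and $\eta$ uniform. Put

$$h=\Phi_I^{-1}\{(\eta_1+\cdots+\eta_m)\bmod1\},$$

where $I$ again maximizes $R_i$. Then $h$ is uniform, and

$$\mu_X[0,t]-mt=mR^{m-1}\{\Phi(t)-t\}.$$

By (2), the covariance of $W$ is $\kappa$ times that of $\Phi$.

Replacing $\Phi(t)$ by $\lambda\Phi(t)+(1-\lambda)t$ shows that $\lambda^2\mathcal C\subset\mathcal C$ for $0\le\lambda\le1$. A unit mass at a uniform point shows that $\mathcal C$ contains the covariance of $W^0$. So $cW^0$ occurs whenever $c^2\le\kappa$. It cannot occur otherwise, by Theorem A, since its quadratic variation is $c^2$. This also shows that $\kappa$ is best possible.

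Finally, let $h$ be the sum of $m$ uniform variables. Choose $s=H_F(1/2)$, so that $0<s<1/2$ and $1-s=H_F(m-1/2)$. A sum below $1/2$ and a sum above $m-1/2$ cannot share a term, so

$$EW(s)\{W(1)-W(1-s)\}=-m^2s^2.$$

For any $\Phi$, the covariance of $\Phi(s)$ and $1-\Phi(1-s)$ is at least $-s^2$. Thus $m^2$ cannot be reduced. □

## 3. The integrated variance

Theorem A shows that no kernel gives a larger total quadratic variation than the maximum. It is natural to expect that none gives a larger integrated variance either. This is true only for kernels of order two.

**THEOREM C.** (i) *Let $m=2$ and $n\ge2$, and let $w$ be non-negative and non-decreasing on $(0,1)$. Among all kernels with continuous $H_F$, the risk*

$$E\int(H_n-H_F)^2\,w(H_F)\,dH_F$$

*is greatest for the maximum of two continuous real observations. In particular, the sharp bound for $w=1$ is*

$$E\int(H_n-H_F)^2\,dH_F\le\frac{4n-3}{15n(n-1)}.$$

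(ii) *Let $M_m$ be the supremum of $E\int_0^1W(t)^2\,dt$ over kernels of order $m$ with continuous $H_F$. Then $M_2=4/15$, while for $m\ge3$,*

$$\frac{m^2}{3(3m-1)}<M_m\le\frac65\cdot\frac{m^2}{3(3m-1)}.\tag{8}$$

*The left side is the value for the maximum. For even $m$ we also have $M_m\le2m/15$.*

Changing the sign of $h$ shows that the minimum is extremal in (i) for non-increasing weights. Integrating the pointwise bound of Ahlswede and Katona gives only $M_2\le0.301$, against $4/15=0.266\ldots$. We do not know $M_m$ for $m\ge3$. For $m=3$ and $m=5$, the pointwise results quoted in the introduction give a slightly better upper bound than (8).

**PROOF OF THEOREM C.** Put $d(x,t)=\mu_x[0,t]/m$ and $\zeta(t)=\operatorname{var}d(X,t)$, so that $EW(t)^2=m^2\zeta(t)$. For the maximum,

$$\zeta(t)=t^{2-1/m}-t^2,\qquad\int_0^1\zeta=\frac1{3(3m-1)}.$$

Consider independent identically distributed elements $Y_1,Y_2,\ldots$, and variables $U_{ij}=U_{ji}$, $i<j$, which are conditionally independent given all the $Y$'s. Suppose that the conditional law of $U_{ij}$ is a fixed symmetric function of $(Y_i,Y_j)$, and that its unconditional law is uniform. Proposition 2 below states that

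$$\int_a^1\operatorname{var}P(U_{12}\le t\mid Y_1)\,dt\le\int_a^1(t^{3/2}-t^2)\,dt,\qquad0\le a\le1.\tag{9}$$

When $a=0$ the right side is $1/15$.

Suppose that $m=2$. Take $Y_i=X_i$, and obtain $U_{ij}$ by applying $H_F\circ h$ to $X_i$ and $X_j$ in random order. The variance in (9) is then $\zeta(t)$. Since $w$ is almost everywhere a mixture of indicators of intervals $(a,1)$, the maximum gives the greatest value of $\int\zeta w$. Hoeffding's variance formula, applied to the symmetrized indicator, gives

$$\operatorname{var}G_n(t)\le\binom n2^{-1}\{2(n-2)\zeta(t)+t(1-t)\},$$

with equality for symmetric $h$. Part (i) and the value of $M_2$ follow.

*The upper bounds.* Suppose that $m=2k+1$. Let $Y_i$ consist of $k+1$ independent observations $X_{i0},\ldots,X_{ik}$ and an independent uniform variable $R_i$. To form $U_{ij}$, take $X_{i1},\ldots,X_{ik}$ and $X_{j1},\ldots,X_{jk}$, together with $X_{i0}$ if $R_i>R_j$ and $X_{j0}$ otherwise. Apply $H_F\circ h$ to these $m$ observations in uniformly random order.

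Fix $t$ and write $f(x)=d(x,t)-t$. The variables

$$f(X_{11}),\ \ldots,\ f(X_{1k}),\ R_1f(X_{10})$$

are centered, orthogonal functions of $Y_1$. Their variances are $\zeta(t),\ldots,\zeta(t),\zeta(t)/3$, and these same numbers are their covariances with $1\{U_{12}\le t\}$. By Bessel's inequality, the variance in (9) is at least $(k+\frac13)\zeta(t)$. Hence $\int\zeta\le2/\{5(3m-1)\}$, which is the upper bound in (8).

For $m=2k$, omit $X_{i0}$ and $R_i$. The same argument gives $k\int\zeta\le1/15$. Thus $M_m\le2m/15$, which implies the upper bound in (8).

*The strict lower bound.* Let $X$ be uniform on $(-1-\varepsilon,-1)\cup(0,1)$, where $0<\varepsilon<1/2$, and let $h$ return its argument of largest modulus. We first show that this kernel has the same integrated variance as the maximum, and then improve on it.

Let $U$ and $U'$ come from tuples sharing one observation, and let $U''$ come from a tuple disjoint from both. Then

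$$P(U''\text{ lies between }U\text{ and }U')=E|U-U'|=\tfrac13-2\int_0^1\zeta .$$

Look at the observation of largest modulus among the $3m-1$ involved. If it is the shared one, or belongs to the third tuple, the event does not occur. In each of the other $2m-2$ cases, one of $U,U'$ is the largest or smallest of the three values, according to the sign of that observation. The other two values are conditionally exchangeable, so the event has conditional probability $1/2$. Its probability is therefore $(m-1)/(3m-1)$, and $\int\zeta=1/\{3(3m-1)\}$.

Let $A_1$ be the set of tuples with one negative coordinate and all the others in $(1-\varepsilon,1)$. Let $A_2$ be the set with one coordinate in $(1-\varepsilon,1)$ and all the others in $(0,\varepsilon)$. Adding $2$ to the negative coordinate and subtracting $1-\varepsilon$ from the others maps $A_1$ onto $A_2$. This map preserves measure and commutes with permutations. Use it to exchange the values of $U$ on the two sets. The result is a symmetric, uniformly distributed kernel $\tilde U$.

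Define $\tilde d$ and $\tilde\zeta$ from $\tilde U$, and put $\phi(x,u)=\int_u^1d(x,t)\,dt$. Since $\tilde d^2-d^2\ge2d(\tilde d-d)$,

$$\int_0^1(\tilde\zeta-\zeta)\ge\frac2m\,E\sum_{i=1}^m\{\phi(X_i,\tilde U)-\phi(X_i,U)\}.\tag{10}$$

Now let $\varepsilon\to0$. Then $U\to0$ uniformly on $A_1$, and $U\to1$ uniformly on $A_2$. The function $\phi(x,\cdot)$ has Lipschitz constant $1$ and vanishes at $1$. Its value $\phi(x,0)=1-E(U\mid X_1=x)$ converges uniformly to $1$ for $x<0$, to $0$ for $x\in(1-\varepsilon,1)$, and to $m/(2m-1)$ for $x\in(0,\varepsilon)$. The right side of (10) is therefore

$$\frac2m\,P(A_1)\left\{\frac{m(m-1)}{2m-1}-1+o(1)\right\}.$$

For $m\ge3$ this is positive when $\varepsilon$ is small. □

We have still to establish (9).

**PROPOSITION 2.** *Inequality* (9) *holds for every array $U_{ij}$ of the kind described above.*

**PROOF.** The result will follow from a deterministic lemma. Give the $N=\binom n2$ edges of the complete graph on $\{1,\ldots,n\}$ distinct labels $\ell(e)\in\{1,\ldots,N\}$. Let $c_k$ be the number of unordered pairs of adjacent edges whose labels are both at most $k$.

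**LEMMA 1.** *Uniformly over labelings and over integers $0\le K\le N$,*

$$\sum_{k=K+1}^Nc_k\le\frac{n^5-(2K)^{5/2}}{10}+O(n^4).$$

**PROOF.** First take $K=0$. Within a set of five vertices, each of the ten edges is disjoint from exactly three others, and these form a triangle. Call the edge *high* if its label exceeds those of all three, and *low* if its label is below all three.

Any two high edges meet. So there are at most four of them, and if there are four they form a star. The same holds for low edges. Two four-edge stars on five vertices have an edge in common, and no edge is both high and low. Hence at least three edges are neither. (This is the familiar fact that the Petersen graph has no induced bipartite subgraph on eight vertices.) The label of each such edge separates two of the three pairs of labels on its triangle.

Summing over all sets of five vertices gives

$$\sum|\ell(e)-\ell(e')|\ge6\binom n5,$$

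where the sum is over unordered adjacent pairs. Every edge is adjacent to $2(n-2)$ others, so the number of adjacent pairs with exactly one label at most $k$ is $2(n-2)k-2c_k$. The sum of these numbers over $k$ is the left side of the last display. Therefore

$$\sum_{k=1}^Nc_k\le\tfrac12(n-2)N(N+1)-3\binom n5=\frac{n^5}{10}+O(n^4).\tag{11}$$

For general $K$ we use the shifting operation of Erdős, Ko and Rado (1961), applied to all levels at once. Fix $i<i'$. For each $j\notin\{i,i'\}$, exchange the labels of $ij$ and $i'j$ if necessary, so that $ij$ has the smaller. In the graph formed by the first $k$ edges, the neighborhoods of $i$ and $i'$ outside $\{i,i'\}$ are replaced by their union and their intersection. All other degrees are unchanged. Since $c_k=\sum_j\binom{\deg j}2$, no $c_k$ decreases.

Each non-trivial shift increases $\sum_{i<j}(i+j)\ell(ij)$, so repeated shifting terminates. We may thus assume that $\ell(ij)<\ell(i'j)$ whenever $i<i'$ and $j\notin\{i,i'\}$.

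Among the first $K$ edges, call those of the form $ij$ with $j>i$ the $i$th *row*. This row consists of the edges with $i<j\le i+s_i$, for some $s_i\ge0$. Every edge in a later row has both ends in $\{i+1,\ldots,i+s_i\}$. Put $r_i=\sum_{j>i}s_j$, so that $r_0=K$.

Relabel the first $K$ edges row by row. This leaves $c_k$ unchanged for $k>K$. When row $i$ and $l$ further edges have been listed, there are $\binom{s_i}2+2l$ adjacent pairs whose earlier edge lies in row $i$. So, for the new labeling,

$$\begin{aligned}\sum_{k=1}^Kc_k&\ge\sum_i\sum_{l=1}^{r_i}\left\{\binom{s_i}2+2l\right\}\ge\sum_i\left(\tfrac12r_is_i^2+r_i^2\right)-O(n^4)\\&\ge2^{1/2}\sum_is_ir_i^{3/2}-O(n^4).\end{aligned}$$

The last sum is a Riemann sum for $\int_0^Kr^{3/2}\,dr$ with mesh at most $n$. Its error is at most $nK^{3/2}=O(n^4)$. Thus $\sum_{k\le K}c_k\ge(2K)^{5/2}/10-O(n^4)$. Subtract this from (11), applied to the new labeling. □

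To finish the proof of Proposition 2, label the edges by the ranks of the $U_{ij}$, breaking ties in any fixed way. Disjoint edges carry independent values, so the empirical distribution function of the $U_{ij}$ has variance $O(n^{-1})$ at each point. By monotonicity it converges uniformly in probability to the uniform distribution function. Hence $\max_e|\ell(e)/N-U_e|\to0$ in probability, and so in mean.

With $K=[aN]$ we have

$$\sum_{k=K+1}^Nc_k=\sum\left[N+1-\max\{\ell(e),\ell(e'),K+1\}\right],$$

the sum on the right being over the $n\binom{n-1}2$ adjacent pairs. Take expectations, divide by $n^5/4$, and let $n\to\infty$. Lemma 1 gives

$$\int_a^1P(U_{12}\le t,\,U_{13}\le t)\,dt=E\{1-\max(U_{12},U_{13},a)\}\le\tfrac25(1-a^{5/2}).$$

The integrand is $t^2+\operatorname{var}P(U_{12}\le t\mid Y_1)$, and (9) follows. □

## 4. An application to U-quantiles

The U-quantiles $H_n^{-1}(p)$ are the simplest of the GL-statistics of Serfling (1984). For ordinary sample quantiles, Kiefer (1967) found the limit law of the remainder in the linear approximation. The tie density supplies the corresponding law for an arbitrary kernel.

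**THEOREM D.** *For each kernel with continuous $H_F$ there is a Lebesgue null set $\mathcal N$ with the following property. Let $p\in(0,1)\setminus\mathcal N$, and suppose that $H_F$ is twice differentiable at $\xi=H_F^{-1}(p)$, with $H_F'(\xi)>0$. Then*

$$n^{3/4}\left[H_F'(\xi)\{H_n^{-1}(p)-\xi\}+H_n(\xi)-p\right]\to\{v(p)|W(p)|\}^{1/2}Z$$

*in distribution, where $Z$ is standard normal and independent of $W(p)$.*

In particular, if tuples sharing one observation tie with probability zero, the remainder is $o_p(n^{-3/4})$ at almost every such level. No conditional densities are required. The functions $v$ which can appear in the limit are exactly those satisfying (3).

**PROOF.** The measure

$$B\mapsto\Gamma\{(s,t):s\in B,\ 0<|s-t|\le1/k\}$$

has a density $g_k\le m^2$, and $g_k\downarrow0$ almost everywhere as $k\to\infty$. Choose $\mathcal N$ so that every $p\notin\mathcal N$ is a Lebesgue point of $v$ and of all the $g_k$, with $g_k(p)\to0$.

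For such $p$ and each fixed $k$, the off-diagonal mass of $\Gamma$ in $[p-\delta,p+\delta]^2$ is at most $2\delta\{g_k(p)+o(1)\}$ as $\delta\to0$. It is therefore $o(\delta)$. Uniformly over intervals $I,I'\subset[p-\delta,p+\delta]$, it follows that

$$\operatorname{cov}\{\mu_X(I),\mu_X(I')\}=v(p)|I\cap I'|+o(\delta).\tag{12}$$

Set

$$\alpha_n(t)=n^{1/2}\{G_n(t)-t\},\qquad L_n(u)=n^{1/4}\{\alpha_n(p+un^{-1/2})-\alpha_n(p)\}.$$

Write $G_n(I)$ for the mass given by $G_n$ to an interval $I$. By the Hoeffding (1948) decomposition, $G_n(I)-|I|$ differs from its projection $n^{-1}\sum_{i\le n}\{\mu_{X_i}(I)-m|I|\}$ by a term of mean square $O(|I|n^{-2})$. The summands in the projection of $L_n(u)$ are bounded by $mn^{-1/4}$. Its covariance with the projection of $\alpha_n(p)$ is $O(n^{-1/4})$.

By (12) and Lindeberg's theorem, the finite dimensional distributions of $(\alpha_n(p),L_n)$ converge to those of $(W(p),L)$. Here $L$ is a two-sided Brownian motion with variance parameter $v(p)$, independent of $W(p)$.

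For tightness we use the averaging device of Hoeffding (1963), on which Silverman's proof also rests. The variable $G_n(I)$ is an average of means of $k=[n/m]$ independent Bernoulli variables, each with expectation $|I|$. By Jensen's inequality its fourth central moment is at most $3|I|^2k^{-2}+|I|k^{-3}$. Thus, for a constant $C$ depending only on $m$,

$$E\{L_n(u)-L_n(u')\}^4\le C|u-u'|^2\qquad\text{when }|u-u'|\ge n^{-1/2}.$$

By Kolmogorov's criterion, the polygonal interpolants of $L_n$ at the multiples of $n^{-1/2}$ are tight on each compact interval. Since $L_n(u)+n^{1/4}u$ is non-decreasing, the interpolation error is at most $n^{-1/4}$ plus the largest absolute increment over one step of the grid. This tends to zero in probability. The joint convergence therefore holds in the uniform metric on compact intervals.

Let $\beta_n=n^{1/2}\{G_n^{-1}(p)-p\}$, which is $O_p(1)$ by Chebyshev's inequality. Since $L$ is continuous, the jump of $G_n$ at $G_n^{-1}(p)$ is $o_p(n^{-3/4})$. Hence

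$$L_n(\beta_n)+n^{1/4}\{\alpha_n(p)+\beta_n\}=n^{3/4}\{G_n(G_n^{-1}(p))-p\}=o_p(1).$$

It follows first that $\beta_n=-\alpha_n(p)+o_p(1)$, and then that

$$n^{1/4}\{\alpha_n(p)+\beta_n\}\to-L(-W(p))$$

in distribution. This limit has the law stated in the theorem.

Finally, $H_n(\xi)=G_n(p)$ and $H_F(H_n^{-1}(p))=G_n^{-1}(p)$ almost surely. Taylor's theorem gives

$$H_F'(\xi)\{H_n^{-1}(p)-\xi\}=n^{-1/2}\beta_n+O_p(n^{-1}),$$

and the result follows. □
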